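\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb, enumerate}
\usepackage[round]{natbib}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Folk Theorem for the Approximate Stable Core of Dynamic Cooperative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the dynamic cooperative games of Lehrer and Scarsini, today's allocation
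determines what coalitions can obtain tomorrow, and a plan is in the stable
core if no coalition ever gains by leaving. We characterize the limit, as the
players become patient, of the payoffs in the approximate stable core. The game
may have finitely many states, with random transitions that depend on the
allocations and need not be irreducible. We assume that the state determines
the worth of the grand coalition, and that the outside options converge in a
sense that, for deterministic dynamics, always holds along subsequences.

For deterministic dynamics with constant total worth, the limit is described by
the solutions of a differential inclusion in the set of allocations. If there
is a solution, then with two players there is a constant one, and with three
players a periodic one. With four players every Lipschitz flow on a compact
subset of $\R^3$ occurs, up to scale. It follows that the static criterion
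known for the fair core has no counterpart for the stable core: for one fixed
continuous, piecewise linear four-player dynamic, non-emptiness in the limit is
an undecidable property of the initial games.

\bigskip
\noindent AMS Subject Classification: Primary 91A12, Secondary 91A25, 91A15.

\medskip
\noindent \emph{Journal of Economic Literature} classification numbers: C71, C73.

\medskip
\noindent Keywords: stable core, folk theorem, stochastic game, viability,
undecidability.
\end{abstract}

\section{Introduction}\label{sec intro}

A folk theorem describes what patient players can sustain by conditions in
which the discount factor does not appear. In repeated noncooperative games
these conditions are static: they refer to a single play of the stage game.

\citet{LS} looked for results of this kind in cooperative games where each
allocation affects the future worth of the coalitions. For their \emph{fair
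core} they found a static criterion that covers all continuous dynamics with
constant total worth. Their \emph{stable core} requires that, at every stage,
each coalition prefer staying to leaving and running its own dynamic game. Here
they obtained a criterion only under a further assumption, namely that the
worth of a coalition is a continuous increasing function of the sum of its
members' last shares. This makes the distribution within a coalition
irrelevant. They also left open the case where the stage games evolve randomly
under the influence of the allocations.

This paper treats the stable core without that further assumption, and with
random transitions. The analysis rests on the presence of two time scales. Call
the vector of continuation payoffs the \emph{promise}. What a coalition can get
by leaving, its \emph{outside option}, reacts at once to the last allocation.
The expected promise moves slowly: a player's promise falls a little when she
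is paid more than it, and rises a little when she is paid less. Thus the
promise determines which allocations are safe, and the safe allocations
determine where the promise goes. The question is whether this can go on
forever.

Our first result, Theorem~\ref{th:main}, concerns games with finitely many
states in which the state determines the worth of the grand coalition and the
outside options converge (Definition~\ref{def:regular}). It shows that the set
of approximately stable promises has a limit as the players become patient, and
it characterizes the limit by inequalities that do not involve the discount
factor. It needs no irreducibility, monotonicity, convexity or public
randomization. For deterministic dynamics the convergence assumption always
holds along subsequences, so it can be dropped from the criterion for
non-emptiness (Corollary~\ref{cor:nonempty}).

Our second result, Theorem~\ref{th:det}, concerns the original deterministic
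model with constant total worth. Let $A(y)$ be the set of allocations after
which the promise $y$ is in the core of the game of long-run outside options.
The limit promises are the initial points of the solutions of
\[
\dot y\in y-\conv A(y)
\]
that last forever. They form the largest closed set that satisfies a condition
like Blackwell's condition for approachability, and this condition yields an
explicit approximately stable policy.

A static criterion would say that this inclusion has a constant solution
whenever it has any. That is true with two players, and in the class studied by
Lehrer and Scarsini. With three players it fails, even for monotone dynamics,
although a periodic solution can always be found. With four players the
inclusion can be, up to scale, any Lipschitz differential equation on a compact
subset of $\R^3$. Our third result, Theorem~\ref{th:undecidable}, uses this to
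construct one continuous, piecewise linear (and non-monotone) dynamic for which
no algorithm can tell from the initial games whether the approximate stable
core of patient players is non-empty. Hence no criterion like the one for the
fair core can exist.

\subsection{Existing literature}

The closest result is Theorem 5.6 of \citet{LS}, whose criterion we recover in
Remark~\ref{rem:LS}.\footnote{Numbers refer to the arXiv version of that
paper.} The stable core is a relative of the strong sequential core.
\citet{KPP} study the latter for a given finite sequence of games, and
\citet{Pre} for games driven by an exogenous Markov chain. In the cooperative
Markov decision processes of \citet{ACM}, actions control the state but the
division of the proceeds does not. \citet{AL} prove folk theorems with
coalitional deviations for a repeated stage game. In these models paying a
player does not change her future power, which is the source of the phenomena
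studied here.

For noncooperative stochastic games, the folk theorems of \citet{Dut} and
\citet{HSTV} make assumptions under which the limit is independent of the
initial state. \citet{RZ} show that in general the set of exact equilibrium
payoffs need not converge. Our limit may depend on the state, and it concerns
approximate solutions. The example of Section~\ref{sec example} resembles the
cyclic equilibrium of \citet{FTV}. \citet{UW} prove undecidability results for
Nash equilibria of stochastic games.

Several of our tools are borrowed. Recursion on promises is due to \citet{APS},
and their analysis by supporting hyperplanes to \citet{FL}. Our explicit policy
adapts the projection argument of \citet{Bla}, whose connection with viability
theory \citep{Aub} is developed by \citet{AQS}. Duality between trajectories
and smooth subsolutions is classical in control theory \citep{Vin}. In
particular, the inequality in Theorem~\ref{th:det}(iv) is the one that
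\citet{KHJ} use to compute viability kernels. We smooth value functions by
relaxing the constraints and averaging translates, in the manner of
\citet{Kry}. The simulation of Turing machines by three-dimensional flows goes
back to \citet{Moo} and, for discontinuous piecewise constant fields, to
\citet{AMP}. We use Moore's coding in a continuous piecewise linear version.

Section~\ref{sec example} presents an example. Sections~\ref{sec model} and
\ref{sec core} contain the model and the solution concepts.
Section~\ref{sec nonempty} proves the characterizations, and
Section~\ref{sec players} examines the role of the number of players.
Section~\ref{sec final} discusses the scope of the results.

\section{A motivating example: Taking turns}\label{sec example}

Three partners, indexed modulo $3$, divide one unit into non-negative shares at
every stage. A partner who works alone earns $1/10$ per stage. The pair
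$\{i,i+1\}$ can leave and start a business that relies on the capital of
partner $i$. If her last share was $x_i$, the business yields
\[
\min\{2x_i,\ 7/10\}
\]
at the next stage. The pair divides this amount as it wishes, and the same rule
applies again. The initial worth of every proper coalition is $0$.

If $x_i=0$, the pair earns nothing, ever. If $x_i>0$, it can reinvest
everything and eventually earn $7/10$ per stage. So when the partners are
patient, partner $i$ can receive a non-negligible share only if the partner
outside this pair, $i-1$, is promised at most about $3/10$. But someone is
always promised at least $1/3$. The next partner must then be paid almost
nothing, although she is promised at least $1/10$. No promise can be maintained
indefinitely.

Nevertheless the partnership can last. Let $\delta$ be the discount factor, and
let partners $1,2,3,1,\dots$ in turn receive the whole unit for $L$ consecutive
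stages, where $\delta^L$ is close to $1/2$. During the turn of partner $i$, the
promises to $(i,i+1,i-1)$ move along a segment whose endpoints tend, as
$\delta\to1$, to
\[
\left(\tfrac47,\tfrac27,\tfrac17\right)\quad\text{and}\quad
\left(\tfrac17,\tfrac47,\tfrac27\right).
\]
After a stage in which $i$ is paid, the only pair with a positive outside
option is $\{i,i+1\}$. Since $5/7>7/10$ and $1/7>1/10$, no coalition ever wants
to leave when $\delta$ is close to $1$.

\section{Stochastic dynamic cooperative games}\label{sec model}

\subsection{The dynamic}

The set of players is $N=\{1,\dots,n\}$. For $y\in\R^N$ and $S\subseteq N$ we
write $y(S)=\sum_{i\in S}y_i$, and $y_S$ for the restriction of $y$ to $S$. The
$\ell^1$ norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. Distances
refer to the former unless we say otherwise, and the distance to the empty set
is infinite. Worths are non-negative. Fix $B\le0$. An \emph{allocation} of a
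game $v$ with grand coalition $S$ is a vector $z\in\R^S$ with $z(S)=v(S)$ and
$z_i\ge B$ for all $i\in S$.

There is a finite set $\Omega$ of states. At each stage the state is observed,
coalitions may leave, and then the stage game is allocated. If the grand
coalition is $S$, the state is $\omega$ and the allocation is $z$, then the
next state $\omega'$ is drawn from a distribution $q^S(\omega,z)$ and the next
game of $S$ is $V(S;\omega',z)$. We write $q=q^N$.

A coalition $S$ that leaves $N$ in state $\omega'$, after the allocation $x$,
starts with the game $V(S;\omega',x_S)$ and remains on its own forever. The
first state is $\omega_1$, and a coalition that leaves at the first stage
starts with an \emph{initial game} $v_1^S$.

We make two standing assumptions. First, the worths that can occur are
uniformly bounded. Second, the state determines the worth of $N$:
\[
V(N;\omega,x)(N)=d_\omega,\qquad v_1^N(N)=d_{\omega_1}.
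\]
Let $\Delta_\omega=\{x\in\R^N:x(N)=d_\omega,\ x_i\ge B\text{ for all }i\}$ and
$Y=\conv\bigcup_\omega\Delta_\omega$.

When $\Omega$ is a singleton we speak of a \emph{one-state game}. This is the
model of Lehrer and Scarsini with constant total worth, as in their Theorems
5.2 and 5.6. Their games in which the worth of $N$ takes finitely many values
are also covered, by taking that worth as the state.

\subsection{Promises and outside options}

A \emph{policy} assigns an allocation $x_t\in\Delta_{\omega_t}$ to each history
$(\omega_1,\dots,\omega_t)$. Let $\Ex_t$ denote expectation given this history.
For a discount factor $\delta\in(0,1)$, the \emph{promise} at stage $t$ is
\begin{equation}\label{eq:promise}
y_t=(1-\delta)\,\Ex_t\sum_{s\ge t}\delta^{s-t}x_s
=(1-\delta)x_t+\delta\,\Ex_t y_{t+1}\in Y .
\end{equation}
The \emph{payoff} of the policy is $y_1$.

The \emph{outside option} $W_\delta(\omega,x)(S)$ is the supremum of the
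expected normalized discounted total that $S$ can obtain on its own, starting
in state $\omega$ after the allocation $x$. Thus $W_\delta(\omega,x)$ is a game
on $N$. The game $w^1_\delta$ of outside options at the first stage is defined
likewise from the initial games.

\section{The stable core and its limit}\label{sec core}

\subsection{The stable core}

For a game $w$ on $N$ and $\varepsilon\ge0$ let
\[
C_\varepsilon(w)=\{y\in\R^N:\ y(S)\ge w(S)-\varepsilon
\text{ for all }S\subseteq N\},\qquad C(w)=C_0(w).
\]

\begin{definition}[Stable core]
A policy is in the \emph{$\varepsilon$-stable core} if
$y_1\in C_\varepsilon(w^1_\delta)$ and, with probability one,
\begin{equation}\label{eq:stable}
y_{t+1}\in C_\varepsilon\big(W_\delta(\omega_{t+1},x_t)\big)
\quad\text{for all }t\ge1 .
\end{equation}
The game is \emph{stable in the limit} if, for every $\varepsilon>0$, the
$\varepsilon$-stable core is non-empty for all $\delta$ close enough to $1$.
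\end{definition}

With one state this is the $\varepsilon$-stable core of Lehrer and Scarsini,
with payoffs discounted to the time of the deviation, as in the proof of their
Theorem 5.6.

It is convenient to set the first constraint aside. Let
$E_{\delta,\varepsilon}$ be the set of pairs $(\omega,y)$ such that some policy
starting in $\omega$ satisfies \eqref{eq:stable} and has payoff $y$. Under such
a policy $(\omega_t,y_t)\in E_{\delta,\varepsilon}$ after every history of
positive probability. For $Z\subseteq\Omega\times\R^N$ we write $Z_\omega$ for
its section at $\omega$, and
$Z^\varepsilon=\{(\omega,y)\in\Omega\times\R^N:\dist(y,Z_\omega)\le\varepsilon\}$.

\subsection{Limit moves}

Three things matter about an allocation: the shares, the law of the next state,
and the outside options that it creates. A \emph{$\delta$-move} at $\omega$ is
a triple $(x,p,w)$ with $x\in\Delta_\omega$, $p=q(\omega,x)$ and
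$w=(w_{\omega'})_{\omega'\in\Omega}$, where $w_{\omega'}=W_\delta(\omega',x)$.

\begin{definition}[Regularity]\label{def:regular}
Let $\D\subseteq(0,1)$ have supremum $1$. The game is \emph{regular along $\D$}
if there are compact sets $M(\omega)$ of triples $(x,p,w)$, a game $w^1$, and
numbers $\eta_\delta$ that tend to $0$ as $\delta\to1$, such that for every
$\delta\in\D$ and $\omega\in\Omega$:
\begin{enumerate}[{\rm (i)}]
\item each $\delta$-move at $\omega$ is within $\eta_\delta$ of an element of
$M(\omega)$ with the same $p$, and conversely;
\item $w_\delta^1$ is within $\eta_\delta$ of $w^1$.
\end{enumerate}
The elements of $M(\omega)$ are called \emph{moves}.
\end{definition}

\begin{remark}\label{rem:regular}
\begin{enumerate}[{\rm (a)}]
\item If $q$ takes finitely many values, in particular if it is deterministic,
then every sequence $\delta_k\to1$ has a subsequence along which the game is
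regular. Indeed, for each of the finitely many pairs $(\omega,p)$ the closures
of the corresponding sets of $\delta$-moves lie in a fixed compact set, so a
subsequence converges in the Hausdorff metric.

\item If $q$ is continuous, $w^1_\delta$ converges, and $W_\delta$ converges
uniformly to a continuous function, then the game is regular along $(0,1)$.
This is the case when $q$ is continuous and all worths are functions of the
state. The outside options are then values of Markov decision problems with
finitely many states, and these converge \citep[see][]{Ren}.

\item Uniform convergence of $W_\delta$ would be too strong an assumption. It
fails in the example of Section~\ref{sec example}.
\end{enumerate}
\end{remark}

\subsection{Self-supporting sets}

Let $Z\subseteq\Omega\times Y$ be closed and let $m=(x,p,w)$ be a move. A
family of promises $(y_{\omega'})_{\omega'\in\supp p}$ is
\emph{$(Z,\varepsilon)$-admissible} for $m$ if
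\[
y_{\omega'}\in (Z^\varepsilon)_{\omega'}\cap C_\varepsilon(w_{\omega'})
\quad\text{for every }\omega'\in\supp p .
\]
The move \emph{holds} $y$ if the constant family $y_{\omega'}=y$ is
$(Z,0)$-admissible for it.

A probability $\nu$ on the pairs $(\omega,m)$, $m=(x,p,w)\in M(\omega)$, is
\emph{invariant} if its marginal on $\Omega$ equals $\int p\,d\nu$. A
\emph{regime at $y$} is an invariant probability with finite support all of
whose moves hold $y$. It describes a stationary way of playing that is safe as
long as the promise is $y$.

For a differentiable $\varphi:\R^N\to\R$, denote its linearization at $y$ by
\[
L_y\varphi(x)=\varphi(y)+\langle\nabla\varphi(y),x-y\rangle .
\]

\begin{definition}[Potential]
A \emph{potential on $Z$} is a family $\varphi=(\varphi_\omega)_{\omega\in\Omega}$
of continuously differentiable functions on $\R^N$ with two properties.
\begin{enumerate}
\item[(P1)] There is $\varepsilon>0$ such that, for every $\omega$, every
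$(x,p,w)\in M(\omega)$ and every family that is $(Z,\varepsilon)$-admissible
for it,
\[
\varphi_\omega\Big(\sum_{\omega'}p(\omega')y_{\omega'}\Big)
\le\sum_{\omega'}p(\omega')\varphi_{\omega'}(y_{\omega'}).
\]
\item[(P2)] For every $y$ and every regime $\nu$ at $y$, we have
$\int L_y\varphi_\omega(x)\,d\nu\le0$.
\end{enumerate}
The set $Z$ is \emph{self-supporting} if every potential on $Z$ satisfies
$\varphi_\omega(y)\le0$ for all $(\omega,y)\in Z$.
\end{definition}

One may think of $\varphi_\omega(y)$ as a debt concealed in the promise $y$. By
(P1), the debt cannot be reduced on average by making promises contingent on
the next state. By (P2), it grows at least at the rate of interest under every
safe stationary play. Since promises are bounded, a positive debt cannot be
rolled over forever. We show next that this is the only obstacle to stability.

\section{Non-emptiness of the stable core}\label{sec nonempty}

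\subsection{Stochastic games}

\begin{theorem}\label{th:main}
Let the game be regular along $\D$. There is a largest self-supporting set $E$,
possibly empty, and it has the following properties.
\begin{enumerate}[{\rm (i)}]
\item If $\delta_k\in\D$, $\delta_k\to1$, $\varepsilon_k\to0$,
$(\omega,y^k)\in E_{\delta_k,\varepsilon_k}$ and $y^k\to y$, then
$(\omega,y)\in E$.
\item For every $\varepsilon>0$ we have
$E\subseteq(E_{\delta,\varepsilon})^\varepsilon$ for all $\delta\in\D$ close
enough to $1$.
\item Suppose that the positive entries of $q$ are bounded away from zero. Then
a compact set $K\subseteq\Omega\times Y$ is disjoint from $E$ if and only if
some potential on $\Omega\times Y$ is positive on $K$.
\end{enumerate}
\end{theorem}

Thus the limit of the payoffs in the $\varepsilon$-stable core is
$E_{\omega_1}\cap C(w^1)$. Under the hypothesis of (iii), a single potential
certifies that this set is empty, much as a single balanced collection
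certifies that a static core is empty.

The proof uses three lemmas. The first says that errors in keeping promises are
harmless if their expected discounted sum is small after every history.

\begin{lemma}\label{lm:implement}
Let $\delta\in\D$, let $U\subseteq\Omega\times\R^N$ be bounded, and let
$b:U\to[0,\beta]$. Suppose that for every $(\omega,u)\in U$ there are
$(x,p,w)\in M(\omega)$ and points
$u_{\omega'}\in U_{\omega'}\cap C_\varepsilon(w_{\omega'})$,
$\omega'\in\supp p$, such that
\begin{equation}\label{eq:budget}
\Big\|u-(1-\delta)x-\delta\sum_{\omega'} p(\omega')u_{\omega'}\Big\|
+\delta\sum_{\omega'} p(\omega')b(\omega',u_{\omega'})\le b(\omega,u).
\end{equation}
Then $U\subseteq(E_{\delta,\,\varepsilon+\beta+2\eta_\delta})^{\beta+\eta_\delta}$.
\end{lemma}

\begin{proof}
Start from any point of $U$ and keep track of a nominal promise $u_t$. At
$(\omega_t,u_t)$ take the move and the points given by the hypothesis. Use the
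allocation of a $\delta$-move that has the same $p$ and is within $\eta_\delta$
of that move, and set $u_{t+1}=u_{\omega_{t+1}}$. Let $y_t$ be the true
promises of this policy, and let
$g_t=\|y_t-u_t\|-b(\omega_t,u_t)-\eta_\delta$. By \eqref{eq:promise} and
\eqref{eq:budget}, $g_t\le\delta\,\Ex_tg_{t+1}$. Since $g_t$ is bounded,
$g_t\le0$. Hence $\|y_t-u_t\|\le\beta+\eta_\delta$ after every history of
positive probability. As
$u_{t+1}\in C_{\varepsilon+\eta_\delta}(W_\delta(\omega_{t+1},x_t))$, the claim
follows.
\end{proof}

Let $E^+$ be the set of all limits $(\omega,y)$ as in
Theorem~\ref{th:main}(i). It is a closed subset of $\Omega\times Y$.

\begin{lemma}\label{lm:verify}
If $Z$ is closed and $E^+\subseteq Z\subseteq\Omega\times Y$, then every
potential on $Z$ is non-positive on $E^+$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a potential on $Z$ and let $(\omega^*,y^*)\in E^+$. Take
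policies that start in $\omega^*$, satisfy \eqref{eq:stable} for
$(\delta_k,\varepsilon_k)$, and have payoffs tending to $y^*$. We drop the
index $k$ from $\delta$ and from the policies. The terms $o(1)$ tend to zero as
$k\to\infty$, uniformly over histories of positive probability.

Let $m_t=(\tilde x_t,p_t,w_t)\in M(\omega_t)$ be within $\eta_\delta$ of the
$\delta$-move used at stage $t$, with the same $p$. By compactness and the
definition of $E^+$, we have $E_{\delta_k,\varepsilon_k}\subseteq(E^+)^{o(1)}$.
Hence the possible values of $y_{t+1}$ form a $(Z,o(1))$-admissible family for
$m_t$. Put $\bar y_t=\Ex_ty_{t+1}$, so that
$y_t=\bar y_t+(1-\delta)(x_t-\bar y_t)$. For large $k$, a first order expansion
and (P1) give
\begin{align*}
\varphi_{\omega_t}(y_t)
&=\delta\varphi_{\omega_t}(\bar y_t)
+(1-\delta)\big[L_{\bar y_t}\varphi_{\omega_t}(\tilde x_t)+o(1)\big]\\
&\le\delta\,\Ex_t\varphi_{\omega_{t+1}}(y_{t+1})
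+(1-\delta)\big[L_{\bar y_t}\varphi_{\omega_t}(\tilde x_t)+o(1)\big].
\end{align*}
Let $\mu_k$ be the mixture of the laws of $(\omega_t,m_t,\bar y_t)$ with
weights $(1-\delta)\delta^{t-1}$. These probabilities live on a fixed compact
set, so we may assume that they converge weakly to some $\mu$. Iterating the
inequality and passing to the limit, we get
\begin{equation}\label{eq:occupation}
\varphi_{\omega^*}(y^*)\le\int L_y\varphi_\omega(x)\,d\mu(\omega,m,y).
\end{equation}
We show that the right side is non-positive.

By convexity, $|y_t|^2\le(1-\delta)|x_t|^2+\delta|\bar y_t|^2$. Therefore
\[
\delta\,\Ex_t|y_{t+1}-\bar y_t|^2
\le\delta\,\Ex_t|y_{t+1}|^2-|y_t|^2+(1-\delta)|x_t|^2 .
\]
Multiplying by $\delta^{t-1}$, taking expectations and summing gives
$\sum_t\delta^t\,\Ex|y_{t+1}-\bar y_t|^2\le\max_{y\in Y}|y|^2$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:variance}
(1-\delta)\sum_t\delta^{t-1}\,\Ex\|y_{t+1}-\bar y_t\|\longrightarrow0 .
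\end{equation}

This has two consequences. First, consider
\[
h(m,y)=\sum_{\omega'}p(\omega')\min\Big\{1,\ \max\big\{\dist(y,Z_{\omega'}),\
\max_{S}\,(w_{\omega'}(S)-y(S))\big\}\Big\}.
\]
This function is continuous and non-negative, and it vanishes exactly when $m$
holds $y$. Admissibility gives
$h(m_t,\bar y_t)\le\Ex_t\|y_{t+1}-\bar y_t\|+o(1)$. So $\int h\,d\mu=0$, and
$m$ holds $y$ for $\mu$-almost every $(\omega,m,y)$.

Second, let $g$ be a Lipschitz function on $\Omega\times Y$. We claim that
\begin{equation}\label{eq:invariance}
\int\Big[\sum_{\omega'}p(\omega')g(\omega',y)-g(\omega,y)\Big]\,d\mu=0 .
\end{equation}
By \eqref{eq:variance}, the same integral with respect to $\mu_k$ equals
\[
(1-\delta)\sum_t\delta^{t-1}\,
\Ex\big[g(\omega_{t+1},y_{t+1})-g(\omega_t,y_t)\big]+o(1),
\]
and summation by parts shows that the first term is $O(1-\delta)$.

Let $\mu_y$ be the conditional law of $(\omega,m)$ given $y$. Apply
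\eqref{eq:invariance} to products of the indicator of a state and a Lipschitz
function of $y$. It follows that, for almost every $y$, the probability $\mu_y$
is invariant. It is also carried by the compact set of pairs whose move holds
$y$. By Carath\'eodory's theorem, some finitely supported probability on that
set has the same marginal on $\Omega$ and gives the same integrals to $p$ and
to $L_y\varphi_\omega(x)$. It is a regime at $y$, so
$\int L_y\varphi_\omega(x)\,d\mu_y\le0$ by (P2). Together with
\eqref{eq:occupation} this proves the lemma.
\end{proof}

The third lemma constructs potentials from the least subsidy needed to keep a
promise. Fix a closed set $Z\subseteq\Omega\times Y$ and $\varepsilon>0$.
Define $\psi_\delta:\Omega\times\R^N\to[0,1]$ by
\begin{multline}\label{eq:bellman}
\psi_\delta(\omega,y)=\min\Big\{1,\ \inf\Big[\,
\big\|y-(1-\delta)x-\delta\sum_{\omega'}p(\omega')y_{\omega'}\big\|\\
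+\delta\sum_{\omega'}p(\omega')\psi_\delta(\omega',y_{\omega'})\Big]\Big\},
\end{multline}
where the infimum is over the moves in $M(\omega)$ and their
$(Z,\varepsilon)$-admissible families. The right side defines a
$\delta$-contraction, in the supremum norm, of the $[0,1]$-valued functions
that are $1$-Lipschitz in $y$. So $\psi_\delta$ exists and is $1$-Lipschitz.
When $\psi_\delta(\omega,y)<1$ the infimum is attained: take a minimizing
sequence along which $\supp p$ is constant and the moves and families converge.
Finally, every sequence $\delta_k\to1$ has a subsequence along which
$\psi_{\delta_k}$ converges locally uniformly.

\begin{lemma}\label{lm:smooth}
Suppose that $\delta_k\to1$ and $\psi_{\delta_k}\to\psi$ locally uniformly. For
every $r\in(0,\varepsilon/2]$ there is a potential $\varphi$ on $Z$ such that
$|\varphi_\omega(y)-\psi(\omega,y)|\le2r$ for all $\omega$ and $y$.
\end{lemma}

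\begin{proof}
Let $\rho$ be a smooth probability density supported in $\{\|u\|\le r\}$. Put
\[
\varphi^\delta_\omega(y)=\int\psi_\delta(\omega,y+u)\rho(u)\,du-r,
\]
and define $\varphi$ from $\psi$ in the same way. Then $\varphi$ is within $2r$
of $\psi$. The functions $\varphi^{\delta_k}$ and their gradients converge
locally uniformly to $\varphi$ and its gradient, and their second derivatives
are uniformly bounded.

Let $(y_{\omega'})$ be $(Z,\varepsilon/2)$-admissible for
$(x,p,w)\in M(\omega)$, and let
$z=(1-\delta)x+\delta\sum p(\omega')y_{\omega'}$. If $\|u\|\le r$, then
$(y_{\omega'}+u)$ is $(Z,\varepsilon)$-admissible, so \eqref{eq:bellman} gives
\[
\psi_\delta(\omega,z+u)\le(1-\delta)r
+\delta\sum_{\omega'}p(\omega')\psi_\delta(\omega',y_{\omega'}+u).
\]
Integrating against $\rho$ and subtracting $r$ yields
\begin{equation}\label{eq:sub}
\varphi^\delta_\omega\Big((1-\delta)x+\delta\sum_{\omega'}p(\omega')y_{\omega'}\Big)
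\le\delta\sum_{\omega'}p(\omega')\varphi^\delta_{\omega'}(y_{\omega'}).
\end{equation}
In the limit along $\delta_k$ this is (P1), with $\varepsilon/2$.

Now let $\nu$ be a regime at $y$. Apply \eqref{eq:sub} to each of its moves,
with the constant family $y$, and expand the left side around $y$:
\[
\delta\varphi^\delta_\omega(y)+(1-\delta)L_y\varphi^\delta_\omega(x)
\le\delta\sum_{\omega'}p(\omega')\varphi^\delta_{\omega'}(y)+O\big((1-\delta)^2\big).
\]
When we integrate against $\nu$, the two terms with the factor $\delta$ cancel
by invariance. Dividing by $1-\delta$ and passing to the limit gives (P2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lm:verify}, $E^+$ is self-supporting. Let $Z$ be any
self-supporting set, fix $\varepsilon\in(0,1/2)$, and define $\psi_\delta$ by
\eqref{eq:bellman}. By Lemma~\ref{lm:smooth}, every limit point of
$\psi_\delta$ as $\delta\to1$ vanishes on $Z$. Hence $\psi_\delta\to0$
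uniformly on $Z$. For $\delta$ close to $1$ the Lipschitz property then gives
$\psi_\delta\le2\varepsilon<1$ on $Z^\varepsilon$. The minimizers in
\eqref{eq:bellman} satisfy the hypothesis of Lemma~\ref{lm:implement} with
$U=Z^\varepsilon$, $b=\psi_\delta$ and $\beta=2\varepsilon$. Thus
\[
Z\subseteq(E_{\delta,\,3\varepsilon+2\eta_\delta})^{2\varepsilon+\eta_\delta}
\]
for all $\delta\in\D$ close to $1$. Since $\varepsilon$ is arbitrary,
$Z\subseteq E^+$. So $E=E^+$ is the largest self-supporting set and (i) holds.
The last display, with $Z=E$, proves (ii).

The `if' part of (iii) follows from Lemma~\ref{lm:verify}. For the converse,
let $\pi>0$ be a lower bound on the positive entries of $q$. Take
$Z=\Omega\times Y$ and $\varepsilon\in(0,1/2)$, and choose $\delta_k\to1$ in
$\D$ such that $\psi_{\delta_k}\to\psi$. Let $O$ be the set of zeros of $\psi$
in $Z^\varepsilon$. We claim that for $\delta=\delta_k$ and $k$ large,
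\begin{equation}\label{eq:zeros}
O\subseteq(E_{\delta,\,4\varepsilon+2\eta_\delta})^{2\varepsilon+\eta_\delta}.
\end{equation}

By compactness there is $\theta\in(0,\varepsilon]$ such that every point of
$Z^\varepsilon$ where $\psi\le3\theta/\pi$ lies in $O^\varepsilon$. Let $k$ be
so large that $\delta\ge1/2$ and $|\psi_\delta-\psi|\le\theta/2$ on
$Z^\varepsilon$. Put
\[
U=\{(\omega,y)\in Z^\varepsilon:\psi_\delta(\omega,y)\le\theta\},
\qquad b=\frac{2\varepsilon}{\theta}\,\psi_\delta .
\]
Then $O\subseteq U$. Moreover $b\le\varepsilon$ on $O$, $b\le2\varepsilon$ on
$U$, and $b>2\varepsilon$ on $Z^\varepsilon\setminus U$.

At a point of $U$ take a minimizer in \eqref{eq:bellman}. It satisfies
\eqref{eq:budget}, because $2\varepsilon/\theta\ge1$, but some of its successors
$(\omega',y_{\omega'})$ may lie outside $U$. Every successor has
$\psi_\delta\le\theta/(\delta\pi)$, hence $\psi\le3\theta/\pi$, and so lies in
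$O^\varepsilon$. Replace each successor outside $U$ by a point of $O$ that has
the same state and is within $\varepsilon$ of it. Each replacement raises the
first term of \eqref{eq:budget} by at most $\delta p(\omega')\varepsilon$ and
lowers the second by at least as much. The new successors lie in $U$, and their
promises lie in $C_{2\varepsilon}(w_{\omega'})$. Lemma~\ref{lm:implement} now
gives \eqref{eq:zeros}.

Suppose that $K\cap E=\varnothing$. If $O$ met $K$ for arbitrarily small
$\varepsilon$, then \eqref{eq:zeros} and (i) would produce a point of
$K\cap E$. So for some $\varepsilon$ the function $\psi$ is positive on $K$.
Lemma~\ref{lm:smooth}, with $r$ small, gives the required potential.
\end{proof}

\begin{corollary}\label{cor:nonempty}
If the game is regular along $\D$, the following statements are equivalent.
\begin{enumerate}[{\rm (i)}]
\item For every $\varepsilon>0$, the $\varepsilon$-stable core is non-empty for
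all $\delta\in\D$ close enough to $1$.
\item For every $\varepsilon>0$, it is non-empty for some $\delta\in\D$ with
$\delta>1-\varepsilon$.
\item $E_{\omega_1}\cap C(w^1)\ne\varnothing$.
\end{enumerate}
If $q$ takes finitely many values, then, with no regularity assumption, the
game is stable in the limit if and only if {\rm(iii)} holds for every sequence
of discount factors along which it is regular.
\end{corollary}

\begin{proof}
Clearly (i) implies (ii). Theorem~\ref{th:main}(i) and $w^1_\delta\to w^1$ show
that (ii) implies (iii), and Theorem~\ref{th:main}(ii) shows that (iii) implies
(i). For the last assertion, necessity is now clear. If the game is not stable
in the limit, then for some $\varepsilon$ the $\varepsilon$-stable core is empty
along a sequence $\delta_k\to1$. By Remark~\ref{rem:regular}(a) the game is
regular along a subsequence, and there (iii) fails.
\end{proof}

\begin{example}
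Suppose that $q$ is continuous with full support and that all worths are
functions of the state. Let $w_\omega$ be the limit outside options. Put
$C^*=Y\cap\bigcap_\omega C(w_\omega)$, and let $X^*$ be the compact convex set
of the averages $\int x\,d\nu$ over invariant $\nu$. Then $E$ is non-empty if
and only if $C^*\cap X^*$ is.

Indeed, if the two sets are disjoint, there is a vector $e$ with
$\langle e,y-x\rangle\ge1$ for all $y\in C^*$ and $x\in X^*$. Then
$\varphi_\omega(y)=\exp\langle e,y\rangle$ is a positive potential on
$\Omega\times Y$. Conversely, let $y\in C^*\cap X^*$ and let $\varphi$ be a
potential on $\Omega\times\{y\}$. Property (P1) for the constant family and
full support force the numbers $\varphi_\omega(y)$ to be equal. Property (P1)
for nearby families then forces the gradients at $y$ to be equal. Property (P2)
for a regime with average $y$ gives $\varphi_\omega(y)\le0$. So
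$\Omega\times\{y\}$ is self-supporting.
\end{example}

\subsection{One-state games}

Consider now a one-state game that is regular along $\D$. We omit the state and
write $\Delta$ for the set of allocations, so that moves are pairs
$(x,w)\in M$. For $y\in\Delta$ let
\[
A(y)=\{x\in\Delta:\ y\text{ is in the core of }w\text{ for some }(x,w)\in M\}.
\]
This correspondence has a compact graph and may have empty values. A
\emph{path} is a Lipschitz curve $y:[0,\infty)\to\Delta$ such that
\[
\dot y(\tau)\in y(\tau)-\conv A(y(\tau))\quad\text{for almost every }\tau .
\]

We shall use the following averaging property. Given $z\in\Delta$ and
$\gamma>0$, compactness of the graph gives an open neighborhood of $z$ on which
$y-\conv A(y)$ lies within $\gamma$ of the convex set $z-\conv A(z)$. If a path
stays in this neighborhood during $[\tau,\tau+h]$, then
\begin{equation}\label{eq:average}
\dist\Big(\frac{y(\tau+h)-y(\tau)}{h},\ z-\conv A(z)\Big)\le\gamma .
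\end{equation}
The same holds for a locally uniform limit of uniformly Lipschitz curves $y^k$
in $\Delta$, provided that the distance from $(y^k,y^k-\dot y^k)$ to the graph
of $A$ tends to zero uniformly almost everywhere. Taking $z=y(\tau)$ and letting
$h\to0$ and then $\gamma\to0$ shows that such a limit is a path.

\begin{theorem}\label{th:det}
In a one-state game that is regular along $\D$, the following statements about
$y^0\in\Delta$ are equivalent.
\begin{enumerate}[{\rm (i)}]
\item $y^0\in E$.
\item Some path starts at $y^0$.
\item The point $y^0$ belongs to a closed set $Z\subseteq\Delta$ with the
following property: for every $u\in\R^N$ and every $z\in Z$ nearest to $u$ in
the Euclidean norm, there is $x\in A(z)$ with $\langle u-z,x-z\rangle\ge0$.
\item We have $\varphi(y^0)\le0$ for every polynomial $\varphi$ such that
$L_y\varphi(x)\le0$ whenever $x\in A(y)$.
\end{enumerate}
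Moreover, $E\subseteq(E_{\delta,\varepsilon})^\varepsilon$ for every
$\delta\in\D$ and $\varepsilon=4\diam(\Delta)\sqrt{n(1-\delta)}+2\eta_\delta$,
where the diameter is Euclidean.
\end{theorem}

\begin{proof}
(i) implies (ii). Take policies that satisfy \eqref{eq:stable} for
$(\delta_k,\varepsilon_k)\to(1,0)$ and whose payoffs tend to $y^0$. Their
promises satisfy $y_{t+1}-y_t=(1-\delta_k)(y_{t+1}-x_t)$. Place $y_t$ at time
$(1-\delta_k)(t-1)$ and interpolate linearly. The resulting curves are uniformly
Lipschitz. By \eqref{eq:stable}, regularity and the compactness of $M$, the
distance from $(y_{t+1},x_t)$ to the graph of $A$ tends to zero uniformly in
$t$. So a subsequence converges to a path that starts at $y^0$. By
Theorem~\ref{th:main}(i), this path stays in $E$.

(ii) implies (iv). Since $L_y\varphi$ is affine, along a path we have
$\varphi(y)-\langle\nabla\varphi(y),\dot y\rangle=L_y\varphi(y-\dot y)\le0$.
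Thus $e^{-\tau}\varphi(y(\tau))$ is non-decreasing. It tends to $0$, so
$\varphi(y^0)\le0$.

(iv) implies (i). If $y^0\notin E$, Theorem~\ref{th:main}(iii) gives a potential
$\varphi$ on $\Delta$ with $\varphi(y^0)>0$. With one state, (P2) says that
$L_y\varphi(x)\le0$ whenever $x\in A(y)$. Any polynomial that is close enough to
$\varphi-\varphi(y^0)/2$ on $\Delta$, together with its gradient, violates (iv).

(i) implies (iii). Take $Z=E$. Let $z\in E$ be nearest to $u$, and let
$y(\cdot)$ be a path in $E$ that starts at $z$. From $|u-y(h)|\ge|u-z|$ we get
$\langle u-z,y(h)-z\rangle\le O(h^2)$. By \eqref{eq:average}, along some
sequence $h\to0$ the quotient $(y(h)-z)/h$ tends to $z-\bar x$ with
$\bar x\in\conv A(z)$. Hence $\langle u-z,\bar x-z\rangle\ge0$, and the same
holds for some $x\in A(z)$.

(iii) implies (i) and the bound. Put $\lambda=1-\delta$ and
$r=\diam(\Delta)\sqrt\lambda$. Let $U$ be the set of points at Euclidean
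distance at most $r$ from $Z$. For $u\in U$ take $z$ and $x$ as in (iii), take
$w$ with $(x,w)\in M$ and $z\in C(w)$, and let the next nominal promise be
\[
u'=z+\delta(u-z)-\lambda(x-z).
\]
Then $|u'-z|^2\le\delta^2r^2+\lambda r^2\le r^2$. So $u'\in U$ and
$u'\in C_{\sqrt n\,r}(w)$. Furthermore,
\[
|u-\lambda x-\delta u'|=|(1-\delta^2)(u-z)-\lambda^2(x-z)|\le3\lambda r .
\]
Lemma~\ref{lm:implement} therefore applies with the constant $b=3\sqrt n\,r$.
It gives $Z\subseteq(E_{\delta,\varepsilon})^\varepsilon$ for the stated
$\varepsilon$. Letting $\delta\to1$ shows that $Z\subseteq E$, and taking $Z=E$
gives the bound.
\end{proof}

Call $y$ a \emph{rest point} if $y\in\conv A(y)$. In the terminology of Lehrer
and Scarsini, $y$ then has a split into allocations such that $y$ is in the
core of \emph{each} of the associated games of outside options. This is the
natural static analogue of their condition for the fair core, which asks that
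$y$ be in the core of the \emph{average} stage game. By \eqref{eq:average}, the
limit of a convergent path is a rest point.

\begin{example}\label{ex:turns}
In the game of Section~\ref{sec example}, along any regular sequence, $A(y)$ is
empty unless $y_i\ge1/10$ for all $i$. In that case
\[
A(y)=\{x\in\Delta:\ x_i=0\text{ whenever }y_{i-1}>3/10\}.
\]
Since $y_{i-1}\ge1/3$ for some $i$, there is no rest point, and no path
converges. Yet we saw that even the exact stable core is non-empty for large
$\delta$. The dynamic is continuous and non-decreasing in every share.
\end{example}

\begin{remark}\label{rem:LS}
Lehrer and Scarsini assume that $V(T;z)(T)=U_T(z(T))$, where $U_T$ is
continuous and increasing and its iterates converge to a finite function $f_T$.
In this class $E$ is non-empty if and only if some $y\in\Delta$ satisfies
$y(T)\ge f_T(y(T))$ for all $T$. This is the exact form of the condition
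derived in the proof of their Theorem 5.6.

Indeed, such a $y$ is a rest point. Conversely, let $y^*$ be an accumulation
point of a path, and suppose that $c=y^*(T)<f_T(c)$. Then $U_T(c)>c$, so
$f_T(c-\gamma)=f_T(c)$ for some $\gamma>0$. By monotonicity, every move with
$x(T)>c-\gamma$ has $w(T)\ge f_T(c)$. So when $y(T)$ is near $c$, all
$x\in A(y)$ have $x(T)\le c-\gamma$, and $y(T)$ increases at a rate of at least
$\gamma/2$. Thus $y(T)$ passes through a neighborhood of $c$ at most once, and
in finite time. This contradicts the choice of $y^*$.
\end{remark}

\section{The number of players}\label{sec players}

All games in this section have one state.

\subsection{Two and three players}

\begin{proposition}\label{pr:small}
Consider a one-state game that is regular along $\D$ and has
$E\ne\varnothing$. If $n=2$, there is a rest point. If $n=3$, there is a
periodic path, possibly constant.
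\end{proposition}

\begin{proof}
Let $y(\cdot)$ be a path. If $n=2$, identify $\Delta$ with an interval. If the
path converges, we are done. Otherwise there is a point $z$ that it leaves
upward at one time and downward at another. By \eqref{eq:average}, $\conv A(z)$
contains a point $\le z$ and a point $\ge z$, so it contains $z$.

For $n=3$ we use the Poincar\'e--Bendixson argument \citep[for differential
inclusions see][]{Fil}. Suppose that no path is periodic. Then there is no rest
point, and every path is injective, since a loop could be repeated. Let
$\Lambda$ be the set of accumulation points of $y(\cdot)$. Some sequence of time
translates of $y(\cdot)$ converges to a path $\tilde y(\cdot)$ in $\Lambda$. Let
$z$ be an accumulation point of $\tilde y(\cdot)$.

Since $z\notin\conv A(z)$, there are a direction $e$ in the plane of $\Delta$, a
number $\gamma>0$, and a disc around $z$ in which all paths satisfy
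$\langle e,\dot y\rangle\ge\gamma$. Let $I$ be a short open segment through $z$
orthogonal to $e$. A path that comes close enough to a point of $I$ at a time
$\tau\ge1$ crosses $I$ near that point and near that time. Hence
$\tilde y(\cdot)$ meets $I$ in infinitely many points, and each of them is an
accumulation point of crossings of $y(\cdot)$. But $y(\cdot)$ is injective and
always crosses $I$ in the same direction. By the Jordan curve theorem its
successive crossings are monotone along $I$, so they have at most one
accumulation point. This is a contradiction.
\end{proof}

\subsection{Four players}

By \emph{piecewise linear} we mean continuous and piecewise affine, with
finitely many polyhedral pieces and rational coefficients.

\begin{theorem}\label{th:undecidable}
There is a one-state, four-player, piecewise linear dynamic $V$, with $B=0$ and
total worth $1$, for which no algorithm decides, given rational initial games,
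whether the game is stable in the limit.
\end{theorem}

For a piecewise linear $V$, the criterion of Lehrer and Scarsini for the fair
core is a first-order sentence about the real numbers with rational
coefficients, since splits of bounded length suffice. Such sentences are
decidable \citep{Tar}. By the theorem, no formula of this kind in the initial
worths characterizes stability in the limit, even for this single dynamic.

We need two lemmas. The first realizes a given differential equation as the law
of motion of the promise. Let $H=\{y\in\R^4:y(N)=1\}$ and
$o=(\frac14,\frac14,\frac14,\frac14)$. In this subsection, norms and distances
refer to the maximum norm.

\begin{lemma}\label{lm:realize}
Let $K\subseteq H$ be a non-empty compact set within $1/20$ of $o$. Let $F$ be a
vector field on $H$ that is bounded by $1/20$ and has Lipschitz constant at most
$1/2$. There is a continuous one-state dynamic $V$, with $B=0$ and total worth
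$1$, whose outside options converge uniformly and whose paths are exactly the
solutions of $\dot y=F(y)$ that stay in $K$ forever. For every $y\in K$ there
are initial games, given by rational affine functions of $y$, such that
$C(w^1)\cap\Delta=\{y\}$. If $F$ is piecewise linear and $K$ is a finite union
of rational polytopes, then $V$ can be taken piecewise linear.
\end{lemma}

\begin{proof}
The map $y\mapsto y-F(y)$ is a homeomorphism of $H$. Let $G$ be its inverse and
let $P=\{y-F(y):y\in K\}$. Then $P$ is within $1/10$ of $o$. For $x\in\Delta$
and $i\in N$ put
\[
h_i(x)=\max\{3/5,\ 1-G_i(x)\}+\dist(x,P)\in[3/5,5]
\]
and, with $s=1-x_i$,
\[
\ell_i(x)=\begin{cases}
\max\{3/5,\ 50s\}&\text{if }s\le1/10,\\
\max\{h_i(x),\ 10-50s\}&\text{if }s\ge1/10.
\end{cases}
\]
The function $\ell_i$ is continuous and takes values in $[3/5,5]$.

Let $S=N\setminus\{i\}$. A vector $z\in\R^S_+$ with $z(S)\le1$ is the
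restriction of a unique $\hat z\in\Delta$. Define
\[
V(S;z)(S)=\begin{cases}
\frac{99}{50}\,\ell_i(\hat z)&\text{if }z(S)\le1,\\[2pt]
\min\{z(S)/99,\ 1/10\}&\text{if }z(S)\ge11/10,
\end{cases}
\]
and extend this to a continuous non-negative function on $\R^S_+$. Let
$V(N;x)(N)=1$, and let all other worths be $0$. Under the last hypothesis of the
lemma, $G$ and $\dist(\cdot,P)$ are piecewise linear, and the extension can be
made piecewise linear by a triangulation.

If the worth of $S$ is $99\ell/50$ for some $\ell\in[3/5,5]$, then its next
worth is $\ell/50$ and the one after that is $99\ell/50$, whatever allocations
it chooses. Hence
\[
W_\delta(x)(S)=\frac{99+\delta}{50(1+\delta)}\,\ell_i(x)\longrightarrow\ell_i(x)
\]
uniformly. So $x\in A(y)$ if and only if $1-y_i\ge\ell_i(x)$ for all $i$, which
requires $\sum_i\ell_i(x)\le3$.

If $x\in P$, then $\ell_i(x)=1-G_i(x)$, and the four inequalities say that
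$y=G(x)$. Let $x\notin P$. If all $x_i\le9/10$, then
$\sum_i\ell_i(x)\ge\sum_ih_i(x)>3$. If some $x_i>9/10$, then $\dist(x,P)>1/2$,
so $\ell_j(x)\ge h_j(x)>1$ for the three players $j\ne i$. In both cases $x$
belongs to no $A(y)$. Thus $A(y)=\{y-F(y)\}$ for $y\in K$, and $A(y)$ is empty
otherwise. This identifies the paths.

Finally, for $y\in K$ give each $N\setminus\{i\}$ the initial worth
$99(1-y_i)/50$, and give smaller coalitions the initial worth $0$. Then
$w^1(N\setminus\{i\})=1-y_i$, so $C(w^1)\cap\Delta=\{y\}$.
\end{proof}

The bounds on $K$ and $F$ only fix the scales of space and time. For instance,
$K$ may be a torus that carries an irrational linear flow. Then $E=K$ and no
path is periodic, so Proposition~\ref{pr:small} does not extend to four players.

For the second lemma we use Turing machines with one tape and the symbols $0$
and $1$. An instruction changes the internal state and either moves the head
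without reading, or replaces a specified symbol by a specified symbol. The
machine is \emph{deterministic} if the instructions leaving any state are either
a single head move, or replacements that read different symbols. It is
\emph{reversible} if the instructions entering any state are either a single
head move, or replacements that write different symbols. It halts when no
instruction applies. \citet{MSG} prove that every Turing machine can be
simulated by a deterministic reversible machine of this kind. We can therefore
fix such a machine for which halting is undecidable on \emph{finite}
configurations, that is, those with finitely many $1$'s.

\begin{lemma}\label{lm:flow}
There are a bounded piecewise linear vector field on $\R^3$, a finite union $K$
of rational polytopes, and a computable map from finite configurations to
rational points, such that the machine never halts from a configuration if and
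only if the orbit of the corresponding point stays in $K$ forever. All these
points lie in $K$.
\end{lemma}

\begin{proof}
\emph{Coding.} Number the internal states $j=1,2,\dots$, and let
$Q_j=(10j,10j)+[0,1]^2$. Call the left and right closed thirds of $Q_j$ its
\emph{columns}, and the bottom and top closed thirds its \emph{rows}. The
configuration with state $j$, tape $(s_k)_{k\in\mathbb Z}$ and head at $0$ is
coded by
\[
(10j,10j)+\Big(\sum_{k\ge0}2s_k3^{-k-1},\ \sum_{k\ge1}2s_{-k}3^{-k}\Big)\in Q_j .
\]
A replacement translates a column onto a column. A move to the right maps the
two columns of a square onto the two rows of a square, by
$(a,b)\mapsto(3a-2s_0,(b+2s_0)/3)$ in local coordinates. A move to the left is
the inverse of such a map.

So one step of the machine is given by finitely many affine maps from source
rectangles onto target rectangles, with linear parts
$\operatorname{diag}(r,1/r)$, $r\in\{1/3,1,3\}$. By determinism the sources are
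disjoint, and two sources in one square are both columns or both rows. By
reversibility the same holds for the targets. A configuration is halting exactly
when its code lies in one of certain \emph{halting columns}.

\emph{Reduction to shears.} A \emph{shear} is a map $(a,b)\mapsto(a+f(b),b)$
(horizontal) or $(a,b)\mapsto(a,b+f(a))$ (vertical), with $f$ bounded and
piecewise linear. We claim that some composition $\Psi$ of shears agrees with
the step of the machine on every source.

Call a family of convex polygons \emph{separated} if their projections on each
axis are pairwise disjoint. On such a family one shear can act by a different
affine $f$ on each member. In every square with two source columns, raise the
right one by $2$. In every square with two source rows, move the top one to the
right by $2$. This takes two shears and makes the sources separated. A vertical
and then a horizontal shear now translate the $k$-th source so that its center
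is $(100k,100k)$. Around these centers apply, from right to left, the four
factors of
\[
\begin{pmatrix}r&0\\0&1/r\end{pmatrix}=
\begin{pmatrix}1&r-1\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\1&1\end{pmatrix}
\begin{pmatrix}1&(1-r)/r\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\-r&1\end{pmatrix},
\]
with the appropriate $r$ for each source. All images stay within $20$ of their
centers. They therefore remain separated, and each factor is realized by one
shear. The $k$-th source has now become a translate of the $k$-th target. The
targets can be brought to these same positions by four shears, as the sources
were, and the inverses of those shears complete $\Psi$.

By splitting the shears we may write $\Psi=\Psi_J\circ\dots\circ\Psi_1$, where
$\Psi_k$ is given by a function $f_k$ with $|f_k|\le1$. After a translation of
the plane, all the squares lie in $\{a\ge J+1\}$.

\emph{The vector field.} Write $[t]_\alpha^\beta=\max\{\alpha,\min\{t,\beta\}\}$
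and $a^+=\max\{a,0\}$. For $|c|\le1$ the function
\[
\chi_k(\theta,c)=[\theta-4k+c]_0^1-[\theta-4k]_0^1
\]
is bounded by $1$, has the sign of $c$, vanishes for
$\theta\notin[4k-1,4k+2]$, and has integral $c$ with respect to $\theta$. Let
$g(\theta,b)$ be the sum of $\chi_k(\theta,f_k(b))$ over the horizontal shears,
and let $h(\theta,a)$ be the sum of $\chi_k(\theta,f_k(a))$ over the vertical
ones. With $T=4J+3$, consider the piecewise linear system
\[
\dot\theta=[a]_{-1}^{1},\qquad
\dot a=[\theta]_0^T-\theta+[g(\theta,b)]_{-a^+}^{a^+},\qquad
\dot b=[h(\theta,a)]_{-a^+}^{a^+}.
\]

Start at $(0,a,b)$ with $(a,b)$ in one of the squares. Until $\theta$ reaches
$T$ we have $a\ge1$ and $\dot\theta=1$, and the shears are carried out one after
another. The orbit thus arrives at $(T,a',b')$, where $(a',b')=\Psi(a,b)$. For
$\theta\ge T$ the coordinate $b$ is constant, and so is
$\frac12(\theta-T)^2+\int_0^a[s]_{-1}^1\,ds$, which is even in $a$. The orbit
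therefore follows half of an oval to $(T,-a',b')$. There $a\le-1$, so it moves
in a straight line to $(0,-a',b')$. Another half oval takes it to $(0,a',b')$.
Thus each lap performs one step of the machine, and takes time at least $T$.

All laps that start in the squares lie in a fixed rational box. Let $K$ be this
box minus the set of points with $0<\theta<1$ and with $(a,b)$ at distance less
than $1/10$ from a halting column. When a lap passes through $0<\theta<1$,
either $(a,b)$ is the code of the current configuration, or $a\le-1$. The code
of a non-halting configuration is at distance at least $1/3$ from every halting
column. So the orbit that starts at $\theta=0$ from the code of a configuration
leaves $K$ if and only if the machine eventually halts. Composing the field with
the coordinatewise projection onto the box makes it bounded, without changing it
on $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:undecidable}]
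Identify $\R^3$ with $H$ by a rational affine map that brings the set $K$ of
Lemma~\ref{lm:flow} within $1/20$ of $o$. Multiply the vector field by a
positive rational so small that Lemma~\ref{lm:realize} applies. This does not
change the orbits. Let $V$ be the resulting dynamic.

From a finite configuration we can compute the corresponding rational point
$y\in K$, and rational initial games with $C(w^1)\cap\Delta=\{y\}$. The game is
regular along $(0,1)$. By Corollary~\ref{cor:nonempty} and
Theorem~\ref{th:det}, it is stable in the limit if and only if a path starts at
$y$. By the two lemmas, this happens if and only if the machine never halts.
\end{proof}

\section{Final remarks}\label{sec final}

\subsubsection*{The size of certificates}
For the dynamic of Theorem~\ref{th:undecidable}, the graph of $A$ is a finite
union of rational polytopes. Given a rational $y$ and a degree, Tarski's
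algorithm decides whether some polynomial of that degree, as in
Theorem~\ref{th:det}(iv), is positive at $y$. Hence $y\notin E$ can always be
established by a finite search. By Theorem~\ref{th:undecidable} and its proof,
no computable function of $y$ bounds the degree that is needed.

\subsubsection*{Exact stability}
The $\varepsilon$-stable core is the exact stable core of a game in which
leaving costs $\varepsilon$. Our proofs use this slack both to smooth the
subsidy and to absorb errors in the promises. We make no claim that the exact
stable core converges.

\subsubsection*{The worth of the grand coalition}
Allocations may affect the worth of $N$, but only through a finite state. Games
in which this worth ranges over a continuum are not covered by
Theorem~\ref{th:main}.

\subsubsection*{Monotone dynamics}
Example~\ref{ex:turns} shows that rest points do not characterize stability even
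for monotone dynamics. The dynamic of Lemma~\ref{lm:realize} is not monotone,
since the worth of a coalition that has left oscillates. We do not know whether
Theorem~\ref{th:undecidable} holds for a monotone dynamic.

\begin{thebibliography}{99}

\bibitem[Abreu et~al.(1990)]{APS}
Abreu, D., Pearce, D., and Stacchetti, E. (1990).
Toward a theory of discounted repeated games with imperfect monitoring.
\emph{Econometrica} 58, 1041--1063.

\bibitem[Ali and Liu(2026)]{AL}
Ali, S.~N. and Liu, C. (2026).
Coalitions in repeated games. arXiv:1906.00280.

\bibitem[As~Soulaimani et~al.(2009)]{AQS}
As~Soulaimani, S., Quincampoix, M., and Sorin, S. (2009).
Repeated games and qualitative differential games: approachability and
comparison of strategies.
\emph{SIAM J. Control Optim.} 48, 2461--2479.

\bibitem[Asarin et~al.(1995)]{AMP}
Asarin, E., Maler, O., and Pnueli, A. (1995).
Reachability analysis of dynamical systems having piecewise-constant
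derivatives.
\emph{Theoret. Comput. Sci.} 138, 35--65.

\bibitem[Aubin(1991)]{Aub}
Aubin, J.-P. (1991). \emph{Viability Theory}. Birkh\"auser.

\bibitem[Avrachenkov et~al.(2013)]{ACM}
Avrachenkov, K., Cottatellucci, L., and Maggi, L. (2013).
Cooperative Markov decision processes: time consistency, greedy players
satisfaction, and cooperation maintenance.
\emph{Internat. J. Game Theory} 42, 239--262.

\bibitem[Blackwell(1956)]{Bla}
Blackwell, D. (1956).
An analog of the minimax theorem for vector payoffs.
\emph{Pacific J. Math.} 6, 1--8.

\bibitem[Dutta(1995)]{Dut}
Dutta, P.~K. (1995).
A folk theorem for stochastic games.
\emph{J. Econom. Theory} 66, 1--32.

\bibitem[Filippov(1988)]{Fil}
Filippov, A.~F. (1988).
\emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer.

\bibitem[Flesch et~al.(1997)]{FTV}
Flesch, J., Thuijsman, F., and Vrieze, K. (1997).
Cyclic Markov equilibria in stochastic games.
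\emph{Internat. J. Game Theory} 26, 303--314.

\bibitem[Fudenberg and Levine(1994)]{FL}
Fudenberg, D. and Levine, D.~K. (1994).
Efficiency and observability with long-run and short-run players.
\emph{J. Econom. Theory} 62, 103--135.

\bibitem[H\"orner et~al.(2011)]{HSTV}
H\"orner, J., Sugaya, T., Takahashi, S., and Vieille, N. (2011).
Recursive methods in discounted stochastic games: an algorithm for
$\delta\to1$ and a folk theorem.
\emph{Econometrica} 79, 1277--1318.

\bibitem[Korda et~al.(2014)]{KHJ}
Korda, M., Henrion, D., and Jones, C.~N. (2014).
Convex computation of the maximum controlled invariant set for polynomial
control systems.
\emph{SIAM J. Control Optim.} 52, 2944--2969.

\bibitem[Kranich et~al.(2005)]{KPP}
Kranich, L., Perea, A., and Peters, H. (2005).
Core concepts for dynamic TU games.
\emph{Int. Game Theory Rev.} 7, 43--61.

\bibitem[Krylov(2000)]{Kry}
Krylov, N.~V. (2000).
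On the rate of convergence of finite-difference approximations for Bellman's
equations with variable coefficients.
\emph{Probab. Theory Related Fields} 117, 1--16.

\bibitem[Lehrer and Scarsini(2013)]{LS}
Lehrer, E. and Scarsini, M. (2013).
On the core of dynamic cooperative games.
\emph{Dyn. Games Appl.} 3, 359--373. arXiv:1203.2832.

\bibitem[Moore(1990)]{Moo}
Moore, C. (1990).
Unpredictability and undecidability in dynamical systems.
\emph{Phys. Rev. Lett.} 64, 2354--2357.

\bibitem[Morita et~al.(1989)]{MSG}
Morita, K., Shirasaki, A., and Gono, Y. (1989).
A 1-tape 2-symbol reversible Turing machine.
\emph{Trans. IEICE} E72, 223--228.

\bibitem[Predtetchinski(2007)]{Pre}
Predtetchinski, A. (2007).
The strong sequential core for stationary cooperative games.
\emph{Games Econom. Behav.} 61, 50--66.

\bibitem[Renault(2011)]{Ren}
Renault, J. (2011).
Uniform value in dynamic programming.
\emph{J. Eur. Math. Soc.} 13, 309--330.

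\bibitem[Renault and Ziliotto(2014)]{RZ}
Renault, J. and Ziliotto, B. (2014).
Hidden stochastic games and limit equilibrium payoffs. arXiv:1407.3028.

\bibitem[Tarski(1951)]{Tar}
Tarski, A. (1951).
\emph{A Decision Method for Elementary Algebra and Geometry}.
University of California Press.

\bibitem[Ummels and Wojtczak(2011)]{UW}
Ummels, M. and Wojtczak, D. (2011).
The complexity of Nash equilibria in stochastic multiplayer games.
\emph{Log. Methods Comput. Sci.} 7(3).

\bibitem[Vinter(1993)]{Vin}
Vinter, R. (1993).
Convex duality and nonlinear optimal control.
\emph{SIAM J. Control Optim.} 31, 518--538.

\end{thebibliography}

\end{document}
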